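# Iterative Proportional Fitting with Three Margins Can Break Down on Almost Feasible Problems

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Du, Kurowicka and Cooke observed, without quantifying it, that their PARFUM algorithm tolerates infeasibility better than iterative proportional fitting (IPF). We show that the difference can be almost total. For every $0<\varepsilon\le 1/2$ we construct a finite three-way table, of a size depending on $\varepsilon$, whose margins are within $\varepsilon$ of their targets in relative information. Started from this table, PARFUM never misses a percentile by more than $\sqrt{\varepsilon/2}$. Cyclic IPF misses one by at least $1-\varepsilon$ on a set of cycles of lower density at least $\varepsilon^C$, where $C$ is a constant. Such examples also exist for every fixed damping of IPF. In the other direction, the long-run mean square error of undamped IPF with $M$ margins is at most $2(M-1)\varepsilon$ on every problem that is $\varepsilon$-close to feasible. The order $M\varepsilon$ cannot be improved, and for two margins no averaging is needed. Thus breakdown first becomes possible with three margins, and its worst-case frequency is polynomial in $\varepsilon$.

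**KEYWORDS**

Probabilistic inversion, iterative proportional fitting, multi-marginal Sinkhorn algorithm, PARFUM, infeasibility, stability.

## 1 Introduction

Our question can be put in terms of tables or in terms of weighted samples. Tables are convenient for the proofs, while samples show where the question comes from.

### 1.1 Tables with prescribed margins

A *table* is a probability distribution $p$ on $\{1,\dots,K\}^M$, with margins $p_1,\dots,p_M$. We are given positive target margins $a_1,\dots,a_M$ and a starting table $p^{(0)}$ with positive margins. A table $q$ is *admissible* if $q\ll p^{(0)}$. We write $I(q|p)$ for relative information and $\|p-q\|=\max_A|p(A)-q(A)|$. Put

$$F(q)=\sum_m I(a_m|q_m),\qquad \tilde F(q)=\sum_m I(q_m|a_m).$$

**Definition 1** *An $\varepsilon$-solution is an admissible table $q$ with $F(q)+\tilde F(q)\le\varepsilon$.*

The lack of fit of a table is measured by

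$$\Delta(p)=\max_{m,k}\Big|\sum_{i\le k}\big(p_m(i)-a_m(i)\big)\Big|,\qquad \Delta^*(p)=\max_m\|p_m-a_m\|.$$

By Pinsker's inequality, $\Delta\le\Delta^*\le\sqrt{F/2}$.

The I-projection on the $m$-th constraint is $\Pi_mp(x)=p(x)a_m(x_m)/p_m(x_m)$. A *cycle* of IPF applies $\Pi_1,\dots,\Pi_M$ in this order, and $p^{(n)}$ denotes the table after $n$ cycles. *IPF with exponent* $\omega\in(0,1]$ multiplies instead by $(a_m/p_m)^\omega$ and renormalizes. The iterative PARFUM algorithm replaces $p$ by $M^{-1}\sum_m\Pi_mp$.

### 1.2 Sample re-weighting

In probabilistic inversion [9], a sample of model runs is re-weighted so that $M$ outputs acquire quantiles specified by experts. The starting table counts the runs in each combination of inter-quantile intervals, and every table with rational entries arises in this way. The quantity $\Delta$ is the largest difference between a requested and a realized percentile.

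### 1.3 Graceful degradation

Most such problems are infeasible in practice. Du, Kurowicka and Cooke [9, sections 3.3 and 5.2] found that PARFUM appeared to cope with this better than IPF. They left open how to quantify the difference, and which iterate of IPF to report.

The basic question is whether *IPF is eventually almost right whenever the problem is almost feasible*, uniformly in the size of the table. This holds for PARFUM and for IPF with two margins. Our main result, theorem 2, shows that it fails for three margins. IPF can start at an almost exact solution and return forever to tables with a margin almost disjoint from its target. Theorem 1 shows that a guarantee survives for averages over cycles.

### 1.4 Organization of the paper

Section 2 reviews earlier work and section 3 states the results. Section 4 constructs tables on which IPF follows a prescribed differential equation. Section 5 designs an equation with recurrent bursts. Section 6 assembles the examples, and section 7 concludes. The approximation argument is in the appendix.

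## 2 Existing results for infeasible problems

**Two margins.** On a feasible problem IPF converges to the I-projection of the starting table [6]. With two margins it is an alternating minimization even when the problem is infeasible [7]. Its even and odd steps then converge [10], and its $L^1$ error decreases [14]. Stability under perturbation of two margins, uniformly in time, is proved in [8] under regularity assumptions on the kernel.

**Three or more margins.** Convergence is linear for kernels bounded above and away from zero [4], but such problems are always feasible. For infeasible problems, Vomlel [16] reports a tendency to cycle. Asci and Piccioni [1] prove convergence to a limit cycle for a family of $2\times2\times2$ problems with prescribed pair margins.

**Euclidean projections.** In Euclidean space, cyclic projections on closed convex sets approach a limit cycle if one of the sets is bounded [11]. For three or more sets these cycles have no variational characterization [2]. For a fixed linear system, strong damping brings the cycle close to a least squares solution [5]. The asymmetry of a cyclic sweep is also known to cost a factor quadratic in the number of coordinates in coordinate descent [15]. We exploit the same asymmetry, together with the fact that for IPF it depends on the current table.

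**PARFUM.** The following result is known. Monotonicity is in [9], and the rest is the argument of Csiszár and Tusnády [7]; see also [12].

**Proposition 1** *Along the PARFUM iterates, $F$ decreases to its minimum over the admissible tables.*

**Proof.** For tables $q^1,\dots,q^M$ with mean $\bar q$ we have

$$\sum_m I(q^m|p)=\sum_m I(q^m|\bar q)+M\,I(\bar q|p).$$

If $p'$ is the iterate following $p$, this gives $F(p')\le\sum_m I(\Pi_mp|p')\le F(p)$. Now let $q$ minimize $F$ and take $q^m=\Pi_mq$. Convexity and the same identity give

$$F(p)+M\,I(\bar q|p')\le F(p)+\sum_m I(q^m|\Pi_mp)=\sum_m I(q^m|p)\le F(q)+M\,I(\bar q|p).$$

Summing over the iterations finishes the proof. $\square$

## 3 IPF on almost feasible problems

### 3.1 Averages over cycles

**Theorem 1** *Let $M\ge2$ and $\omega=1$, and let $q$ be an $\varepsilon$-solution. For every $n\ge1$,*

$$\frac1n\sum_{i=1}^n\Delta^*(p^{(i)})^2\le(M-1)\Big(2\varepsilon+\frac{I(q|p^{(0)})}{n}\Big).\tag{1}$$

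*If $M=2$, the right side also bounds $\Delta^*(p^{(n)})^2$.*

**Proof.** We use an identity familiar from multiplicative block-iterative methods (compare [3]):

$$I(q|p)-I(q|\Pi_mp)=I(q_m|p_m)-I(q_m|a_m).$$

By the triangle inequality and Pinsker's inequality,

$$\|\Pi_mp-p\|^2=\|a_m-p_m\|^2\le I(q_m|a_m)+I(q_m|p_m).$$

Hence the squared lengths of all steps in the first $n$ cycles sum to at most $2n\varepsilon+I(q|p^{(0)})$. At the end of a cycle, each margin was exact at most $M-1$ steps earlier. The Cauchy–Schwarz inequality gives (1).

For $M=2$, the length of a step equals the error it removes and bounds the error it creates in the other margin. So $\Delta^*(p^{(n)})$ is nonincreasing. $\square$

By convexity, the right side of (1) also bounds the squared error of the averaged table $n^{-1}\sum_{i=1}^n p^{(i)}$. Section 6.2 shows that the order $M\varepsilon$ is attained.

### 3.2 Individual cycles

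**Theorem 2** *For every $\omega\in(0,1]$ there is a constant $C$ with the following property. Let $M\ge3$ and $0<\varepsilon\le1/2$. There exist $K$, positive targets $a_1=\dots=a_M$, and a starting table $p^{(0)}$ with rational entries such that:*

1. *$p^{(0)}$ is itself an $\varepsilon$-solution;*
2. *every PARFUM iterate satisfies $\Delta^*\le\sqrt{\varepsilon/2}$;*
3. *for IPF with exponent $\omega$, the set $\{n:\Delta(p^{(n)})\ge1-\varepsilon\}$ has lower density at least $\varepsilon^C$.*

**Proof.** In section 6.1.

For $\omega=1$, theorem 1 bounds the upper density of this set by $2(M-1)\varepsilon/(1-\varepsilon)^2$. For fixed $M\ge 3$, the worst-case frequency of breakdown is therefore polynomial in $\varepsilon$. For small $\varepsilon$ these iterates approach no limit cycle, but the content of theorem 2 is the size of the oscillation compared with the infeasibility.

The proof uses three vector-valued variables whose sum is a small vector determined by a hidden label. IPF changes the law of the label slowly, by a gradient flow that is rotated because the margins are visited in order. The label controls this rotation through the dependence between the variables. A small permanent inconsistency can then drive a clock, and the clock builds up successively larger errors over successively shorter times.

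## 4 Slow motion of IPF

Fix $\omega\in(0,1]$. We write $|\cdot|$ for the Euclidean norm of a vector and the Frobenius norm of a matrix. For antisymmetric $W$, the operator norm of $(\mathrm{Id}+W)^{-1}$ is at most 1.

### 4.1 Changing the dependence without changing the margins

Let $d\ge2$ and $Q=[-1,1]^d$. Let $\lambda$ be the uniform distribution on

$$H=\{(y_1,y_2,y_3)\in Q^3:\ y_1+y_2+y_3=0\}.$$

Under $\lambda$ the $d$ coordinate triples $(Y_1^i,Y_2^i,Y_3^i)$ are independent. The law of each is invariant under permutations and under a change of sign. Each $Y_m$ has the law $\mu$ with density $\prod_i\big((2-|y^i|)/3\big)$. With $\sigma^2=5/18$,

$$EY_m=0,\qquad EY_mY_m^T=\sigma^2\,\mathrm{Id},\qquad EY_mY_l^T=-\tfrac12\sigma^2\,\mathrm{Id}\quad(l\ne m).$$

**Definition 2** *A twist is a Lipschitz function $\chi:Q^3\to[-\frac12,\frac12]$ that changes sign when two of its three arguments are interchanged.*

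Interchanging the other two variables shows that $E_\lambda[\chi\mid Y_m]=0$. So $\lambda^\chi=(1+\chi)\lambda$ is a probability measure, again with margins $\mu$.

The matrix $S(\chi)=E_\lambda[\chi Y_2Y_1^T]$ is antisymmetric. By symmetry, $E_\lambda[\chi Y_3Y_2^T]=S(\chi)$ and $E_\lambda[\chi Y_3Y_1^T]=-S(\chi)$. Thus, with $\beta=3\sigma^2(1/\omega-1/2)>0$,

$$\frac1\omega\sum_mE_{\lambda^\chi}Y_mY_m^T+\sum_{l<m}E_{\lambda^\chi}Y_mY_l^T=\beta\,\mathrm{Id}+S(\chi).\tag{2}$$

**Proposition 2** *There is $c_0>0$, independent of $d$, such that every antisymmetric matrix of norm less than $c_0$ equals $S(\chi)$ for some twist.*

**Proof.** Let $B$ be antisymmetric with $|B|=1$, and put

$$X=\tfrac13\big(y_2^TBy_1+y_3^TBy_2+y_1^TBy_3\big).$$

For each $r>0$, the function $\frac12\tanh(rX)$ is a twist. On $H$ we have $X=y_2^TBy_1$, so $\langle B,S(\chi)\rangle=E_\lambda[\chi X]$. Letting $r\to\infty$ gives $\sup_\chi\langle B,S(\chi)\rangle\ge\frac12E_\lambda|X|$.

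Write $X=\sum_{i<k}B_{ik}X_{ik}$, where $X_{ik}=Y_2^iY_1^k-Y_2^kY_1^i$. Then $|X_{ik}|\le2$ and $EX_{ik}^2=3\sigma^4/2$. Multiplying the coordinate triples by independent random signs leaves the law of $X$ unchanged. In particular $EX^2=3\sigma^4/4$.

Bonami's lemma [13, section 9.1] states that a polynomial $P$ of degree at most two in independent uniform signs satisfies $EP^4\le81(EP^2)^2$. Applied conditionally on the triples, it gives $EX^4\le324$. By Hölder's inequality,

$$E|X|\ge\frac{(EX^2)^{3/2}}{(EX^4)^{1/2}}\ge\frac{(3\sigma^4/4)^{3/2}}{18}=:2c_0 .$$

The matrices $S(\chi)$ form a convex set whose support function is at least $c_0$ in every unit direction. The separation theorem gives the claim. $\square$

### 4.2 Controllers and their tables

**Definition 3** *A controller is a finite set of labels $j$, each carrying a weight $c_j>0$, a vector $\varphi_j\in\mathbb Q^d$, and an antisymmetric matrix $W_j$ with $|W_j|<c_0/\beta$. For $t\in\mathbb R^d$ put*

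$$z_j(t)=\frac{c_je^{\varphi_j\cdot t}}{\sum_ic_ie^{\varphi_i\cdot t}},\qquad g(t)=\sum_jz_j(t)\varphi_j,\qquad W(t)=\sum_jz_j(t)W_j,$$

$$V(t)=-(\mathrm{Id}+W(t))^{-1}g(t).$$

*A $\delta$-trajectory is a Lipschitz curve $t:[0,\infty)\to\mathbb R^d$ with $|t'-V(t)|\le\delta$ almost everywhere.*

The functions $g$ and $V$ are bounded and globally Lipschitz.

Fix a controller and a point $t^0$. Choose twists with $S(\chi_j)=\beta W_j$, and a positive integer $D$ with $D\varphi_j\in\mathbb Z^d$ for all $j$. For a large integer $N$ put

$$\eta=\frac2{2N+1},\qquad Q_N=\eta\{-N,\dots,N\}^d.$$

The points of $Q_N$ are the centres of cubes of side $\eta$ that tile $Q$. All three targets will be

$$a(y)\propto\prod_i(2-|y^i|),\qquad y\in Q_N .$$

On the pairs $(j,y)$ with $y\in Q_N^3$ and

$$y_1+y_2+y_3=\eta D\varphi_j,\tag{3}$$

define probability distributions

$$P_t(j,y)\propto c_je^{\varphi_j\cdot t}\,(1+\chi_j(y))\,\zeta(j,y).$$

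The factors $\zeta(j,y)\in[1,1+\eta^2]$ do not depend on $t$, and are chosen to make $P_{t^0}$ rational. Summing over $j$ gives a three-way table. This summation commutes with IPF, so we may retain the label in calculations.

**Proposition 3** *Fix a controller, $t^0$ and $\delta>0$. For all sufficiently large $N$, IPF with exponent $\omega$ started at $p^{(0)}=P_{t^0}$ has the following properties. First,*

$$F(p^{(0)})+\tilde F(p^{(0)})\le3\eta^2D^2\big(|g(t^0)|^2+\delta\big).\tag{4}$$

*Second, with $h=\eta^2D^2/\beta$, there is a $\delta$-trajectory starting at $t^0$ such that for every $n\ge0$,*

$$\Big|\frac{E_{p^{(n)}}(Y_1+Y_2+Y_3)}{\eta D}-g(t(nh))\Big|\le\delta,\qquad p^{(n)}_m\le2a\quad(m=1,2,3).\tag{5}$$

**Proof.** In the appendix.

## 5 A controller with recurrent bursts

**Proposition 4** *There are $G\ge5$ and $\rho>1$, depending only on $\omega$, with the following property. For every integer $L\ge1$ there exist a controller, a point $t^0$ with $|g(t^0)|^2\le G^2+9$, a unit vector $e$, and a number $R\ge5\cdot3^L$, such that every $0.02$-trajectory starting at $t^0$ behaves as follows. The time axis splits into consecutive intervals of length at most $2.4\pi R$. Each contains a subinterval of length at least $0.8R\,3^{-L}$ on which*

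$$e\cdot g(t)\ge0.9\,G\rho^L.\tag{6}$$

**Proof.**

**Step 1. The controller.** For a large integer $b$, let

$$G=\frac{b^2-1}{2b},\qquad\rho=\frac{b^2+1}{b^2-1},$$

so that $\rho^2=1+G^{-2}$. We require $G\ge5$ and $G>9\beta/c_0$. One further absolute lower bound is imposed in step 2.

Take $d=L+3$ and write $t=(x_0,\tau,x_1,\dots,x_L)$ with $\tau\in\mathbb R^2$. The vector $\tau$ will be the clock. Let $e_k$ be the unit vector of the coordinate $x_k$. For $1\le k\le L+1$ put

$$A_k=\rho^{k-1},\qquad\gamma_k=Ge_0+\sum_{1\le i<k}A_ie_i .$$

Then $|\gamma_k|=GA_k$.

Parametrize the unit circle of the $\tau$-plane by its angle $\theta$. Choose continuous functions $s_1,\dots,s_L$ on this circle, with values in $[0,1]$, such that

$$s_k=1\ \text{ on }[-2\cdot3^{-k},-3^{-k}],\qquad\operatorname{supp}s_k\subset(-2.4\cdot3^{-k},\,-0.8\cdot3^{-k}).$$

Their supports are disjoint. For $u$ on the circle, let $u^\perp$ be its rotation by $\pi/2$ and let $\tilde u=2u+u^\perp$. Put

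$$W^u=\frac{\tilde ue_0^T-e_0\tilde u^T}{G}+\sum_{k=1}^L\frac{4s_k(u)}{G^2A_k}\big(e_k\gamma_k^T-\gamma_ke_k^T\big).$$

Then $|W^u|\le(\sqrt{10}+4\sqrt2)/G<c_0/\beta$.

Let $\mathcal U$ be a finite set of rational points on the circle. The labels are $j=(u,\nu,\xi)\in\mathcal U\times\{1,3\}\times\{-1,1\}^L$, with

$$c_j=e^{-\nu R},\qquad\varphi_j=Ge_0+\nu u+\sum_{k=1}^L\xi_kA_ke_k,\qquad W_j=W^u.$$

Under $z(t)$ the signs $\xi_k$ are independent of each other and of $(u,\nu)$. So the $e_k$-component of $g(t)$ is

$$g_k=A_k\tanh(A_kx_k).$$

Let $t^0$ have all $x_k=0$, $|\tau|=R$ and $\theta=-\pi$. Then $|g(t^0)|^2\le G^2+9$.

**Step 2. An idealized velocity.** Put $w=\tau/|\tau|$, and let $\bar\nu\in[1,3]$ be the mean of $\nu$ under $z(t)$. Define

$$g^\circ=Ge_0+\bar\nu w+\sum_{k=1}^Lg_ke_k,\qquad v=-(\mathrm{Id}+W^w)^{-1}g^\circ .$$

At most one of the numbers $s_k(w)$ is nonzero. Denote it by $s$ and its index by $k$, taking $s=0$ and $k=1$ if there is none. The equation $v=-g^\circ-W^wv$ reads

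$$v_\tau=-\bar\nu w-\frac{\tilde wv_0}{G},\qquad v_0=-G+\frac{\tilde w\cdot v_\tau}{G}+\frac{4sv_k}{GA_k},\qquad v_k=-g_k-\frac{4s\,\gamma_k\cdot v}{G^2A_k},$$

$$v_i=-g_i+\frac{4sA_iv_k}{G^2A_k}\quad(1\le i<k),\qquad v_i=-g_i\quad(i>k).$$

The matrix $W^w$ acts only on the span of the $\tau$-plane and $e_0,\dots,e_k$. The part of $g^\circ$ in this span has norm at most $A_k\sqrt{G^2+10}\le\frac54GA_k$. The same bound therefore holds for the part of $v$ in this span, and the equation for $v_k$ gives $|v_k|\le6A_k$.

Substituting $v_\tau$ in the equation for $v_0$, we obtain, with absolute implied constants,

$$v_0=-G\big(1+O(G^{-2})\big),\qquad v_\tau=(2-\bar\nu)w+w^\perp+O(G^{-2}),$$

$$v_i=-g_i+O(G^{-2})A_i\quad(1\le i\le L,\ i\ne k).$$

If $g_i\ge0.9A_i$ for all $1\le i<k$, then $-\gamma_k\cdot v\ge(0.9-O(G^{-2}))G^2A_k^2$. In that case

$$v_k\ge-g_k+\big(3.6s-O(G^{-2})\big)A_k .$$

Fix $G$ so large that all these $O(G^{-2})$ terms have size at most $0.05$. This choice does not depend on $L$.

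**Step 3. Choice of $\mathcal U$ and $R$.** Consider the annulus $0.9R\le|\tau|\le1.1R$. Rational points are dense in the circle, so for any small $\kappa>0$ we can take $\mathcal U$ to be $\kappa$-dense. Given $\nu$, the weight of $u$ is proportional to $\exp(\nu|\tau|\,u\cdot w)$. Hence $|u-w|\ge2\kappa$ has probability at most $|\mathcal U|e^{-\kappa^2R}$. Given $u$, the odds of $\nu=3$ against $\nu=1$ are $\exp(2(u\cdot\tau-R))$.

The map $u\mapsto W^u$ is uniformly continuous. Choosing first $\kappa$ small and then $R\ge5\cdot3^L$ large, we obtain throughout the annulus

$$|V(t)-v|\le0.02,\qquad\bar\nu\le1.5\ \text{ if }|\tau|\le0.95R,\qquad\bar\nu\ge2.5\ \text{ if }|\tau|\ge1.05R.$$

While it is in the annulus, a $0.02$-trajectory therefore satisfies, almost everywhere,

$$|\tau'-(2-\bar\nu)w-w^\perp|\le0.1.\tag{7}$$

For each $k$ it also satisfies

$$x_k'\ge-g_k+\big(3.6s_k(w)-0.1\big)A_k\tag{8}$$

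whenever $s_k(w)=0$, and whenever $g_i\ge0.9A_i$ for all $1\le i<k$.

**Step 4. The clock.** By (7), $|\tau|$ increases when it lies in $[0.9R,0.95R]$ and decreases when it lies in $[1.05R,1.1R]$. So it stays in $[0.95R,1.05R]$ forever. Again by (7), the angle increases, and the time spent per unit of angle lies between $0.8R$ and $1.2R$.

**Step 5. The burst.** We show by induction on $k$ that

$$g_k\ge0.9A_k\quad\text{whenever }\theta\in[-3^{-k},0]\pmod{2\pi}.\tag{9}$$

The support of $s_k$ lies in $[-3^{-i},0]$ for every $1\le i<k$. By the induction hypothesis, (8) therefore holds at almost all times. For $k=1$ no hypothesis is needed.

If $A_kx_k\le-1$, then (8) gives $x_k'>0$. Hence $A_kx_k\ge-1$ always.

While $\theta$ crosses $[-2\cdot3^{-k},-3^{-k}]$ we have $x_k'\ge2.5A_k$, so $x_k$ gains at least $2R\,3^{-k}A_k$. While $\theta$ then crosses $[-3^{-k},0]$ we have $x_k'\ge-1.1A_k$, so $x_k$ loses at most $1.32R\,3^{-k}A_k$. Throughout this second arc,

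$$A_kx_k\ge-1+0.68R\,3^{-k}\ge2 .$$

Since $\tanh2>0.9$, this proves (9).

Take $e=\gamma_{L+1}/(G\rho^L)$. By (9), inequality (6) holds whenever $\theta\in[-3^{-L},0]$ modulo $2\pi$. The required intervals are the successive revolutions of the clock. $\square$

## 6 Examples

### 6.1 Three margins

**Proof of Theorem 2.** It suffices to treat $M=3$. Further variables can be added independently, with their target laws, and IPF never changes them.

Take $G$ and $\rho$ from proposition 4, and let $L$ be the least integer with $\rho^{2L}\ge1400/\varepsilon^2$. Apply proposition 3 to the resulting controller, with $\delta=0.02$ and $N$ large. Denote the iterates of this base problem by $p^{(n)}$, and put

$$\ell=\Big\lfloor\frac{\varepsilon}{6\eta^2D^2G^2}\Big\rfloor .$$

For large $N$ we have $\ell\eta^2D^2G^2\ge\varepsilon/7$.

The example consists of $\ell$ independent copies of the base problem. Each of its three variables takes values in $Q_N^\ell$. The targets are $a^{\otimes\ell}$, and the starting table is $(p^{(0)})^{\otimes\ell}$, which is rational. Each IPF step preserves the product form, so the table after $n$ cycles is $(p^{(n)})^{\otimes\ell}$.

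Relative information is additive. By (4), the starting table has

$$F+\tilde F\le6\ell\eta^2D^2G^2\le\varepsilon .$$

This proves assertion 1. Assertion 2 follows from proposition 1 and Pinsker's inequality.

For assertion 3, number the points of $Q_N^\ell$ in nondecreasing order of

$$Z(y^{[1]},\dots,y^{[\ell]})=\sum_{i=1}^\ell e\cdot y^{[i]},$$

and put $Z_0=0.1\,\ell\eta DG\rho^L$. We have $E_a(e\cdot Y)^2=\sigma^2+O(\eta)\le1/2$. By (5), $Z$ therefore has variance at most $\ell$ under the target and under every margin of every iterate. Under the target its mean is zero.

Suppose that (6) holds at time $nh$. By (5),

$$E_{p^{(n)}}\,e\cdot(Y_1+Y_2+Y_3)\ge0.6\,\eta DG\rho^L .$$

So $Z$ has mean at least $2Z_0$ under some margin of $(p^{(n)})^{\otimes\ell}$. Moreover,

$$\frac{\ell}{Z_0^2}\le\frac{700}{\varepsilon\rho^{2L}}\le\frac\varepsilon2 .$$

By Chebyshev's inequality, the initial segment $\{Z\le Z_0\}$ has target probability at least $1-\varepsilon/2$. Under that margin it has probability at most $\varepsilon/2$. Hence $\Delta\ge1-\varepsilon$.

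For large $N$ we have $h\le0.2$. By proposition 4, such $n$ then have lower density at least

$$\frac{0.8R\,3^{-L}-h}{2.4\pi R}\ge\frac{3^{-L}}{10}.$$

Finally, $L\le1+\log(1400/\varepsilon^2)/(2\log\rho)$ and $\varepsilon\le1/2$. So this density is at least $\varepsilon^C$, with $C$ depending only on $\omega$. $\square$

### 6.2 Many margins with one quantile each

**Proposition 5** *Let $M$ be a multiple of 4, and let $\omega=1$ and $\varepsilon>0$. There is a problem with $K=2$ that has an $\varepsilon$-solution and satisfies*

$$\Delta(p^{(n)})\ge\tfrac12\tanh\big(\tfrac14\sqrt{M\varepsilon}\big)\quad\text{for all }n.$$

**Proof.** Write $M=4k$, $s=2\sqrt{\varepsilon/M}$ and $r=e^s$. On $\mathbb Z_M$, let $Y_m=1$ on $\{m+1,\dots,m+2k\}$ and $Y_m=2$ elsewhere. Every target is $(r,1)/(1+r)$. The uniform distribution has $F+\tilde F=\frac12Ms\tanh(s/2)\le\varepsilon$.

Start from $p^{(0)}(i)\propto r^{|i-2k-1|}$, $1\le i\le M$. The ratio of $p^{(0)}(\cdot-m)$ to $p^{(0)}(\cdot-m+1)$ equals $r$ on $\{Y_m=1\}$ and $1/r$ elsewhere. The former distribution satisfies constraint $m$. So each IPF step is a rotation by one place, and $p^{(n)}=p^{(0)}$ for all $n$.

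Under $p^{(0)}$ the event $\{Y_k=1\}$ has probability $1/(1+r^k)$, while its target exceeds $1/2$. Thus $\Delta\ge\frac12\tanh(ks/2)$. $\square$

For instance, take $M=100$ and $s=0.2$, so that each requested percentile is about 55%. The variables come in complementary pairs, so $F$ is minimal exactly when all realized percentiles are 50%. PARFUM approaches these values. IPF realizes less than 0.7% for $Y_{25}$ at the end of every cycle.

## 7 Conclusions

Near feasibility controls the late iterates of PARFUM, and of IPF with two margins, uniformly in the size of the table. With three margins it gives no such control over individual IPF cycles. Neither running longer nor a fixed damping exponent restores the guarantee. For undamped IPF, theorem 1 does give a guarantee for the average of the weights over cycles, and for the best cycle so far.

Theorem 2 is a worst-case result. Its tables are very large and depend on $\varepsilon$, and it makes no claim for a fixed number of quantiles and variables. We have not determined the smallest possible table size or the best exponent $C$.

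## Appendix

We first study the linearized cycle. Fix a twist $\chi$, and let $E_m$ be conditional expectation given $Y_m$ under $\lambda^\chi$. For a triple $f=(f_1,f_2,f_3)$ of functions on $Q$, put $\Sigma f=\sum_mf_m(Y_m)$. The norm of a triple is the largest norm of its components.

Let $T$ be the linear map that replaces $f_m$ by $f_m-\omega E_m\Sigma f$ for $m=1,2,3$ in turn. Let $\mathcal N$ be the space of triples of the form

$$f_m(y)=\alpha_m+\Lambda\cdot y,\qquad\alpha_1+\alpha_2+\alpha_3=0,\quad\Lambda\in\mathbb R^d .$$

**Proposition 6** *There are $C_1$ and $\vartheta<1$, depending only on $d$ and $\omega$, such that for all bounded $f$ and all $n\ge0$,*

$$\operatorname{dist}_\infty(T^nf,\mathcal N)\le C_1\vartheta^n\|f\|_\infty .$$

**Proof.** For $l\ne m$, the conditional density of $Y_l=y'$ given $Y_m=y$ is

$$\frac{(1+\chi)\,\mathbf 1\{y+y'\in Q\}}{\prod_i(2-|y^i|)}\le\frac32.\tag{10}$$

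The operators $f_l\mapsto E_mf_l(Y_l)$ are therefore compact on $L^2(\mu)$. They are also bounded from $L^2(\mu)$ to $L^\infty$, uniformly in $\chi$.

The kernel of $\Sigma$ on $L^2(\mu)^3$ is $\mathcal N$. Indeed, suppose that $f_1(y)+f_2(y')+f_3(-y-y')=0$ almost everywhere on $H$. Differentiating once in $y$ and once in $y'$, in the sense of distributions, shows that all second derivatives of $f_3$ vanish in the interior of $Q$. By symmetry all three functions are affine, and substitution gives $f\in\mathcal N$.

For $\chi=0$, the operator $\Sigma^*\Sigma$ is the identity plus a compact operator. So $\Sigma$ is bounded below on $\mathcal N^\perp$. Since $\frac12\lambda\le\lambda^\chi\le\frac32\lambda$, every $\Phi$ in the range of $\Sigma$ has a representation $\Phi=\Sigma f$ with

$$\sum_m\|f_m\|_2\le C'\|\Phi\|_2 .$$

Here and below the norm of $\Phi$ is taken in $L^2(\lambda^\chi)$, and $C'$ depends only on $d$.

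Put $\Phi^0=\Phi$, $\Phi^m=\Phi^{m-1}-\omega E_m\Phi^{m-1}$ and $d_m=\|E_m\Phi^{m-1}\|_2$. Then

$$\|\Phi\|_2^2-\|\Phi^3\|_2^2=\omega(2-\omega)\sum_md_m^2 .$$

Also $\|E_m\Phi\|_2\le d_1+d_2+d_3$, so

$$\|\Phi\|_2^2=\sum_m\langle f_m,E_m\Phi\rangle\le C'\|\Phi\|_2(d_1+d_2+d_3).$$

Together these give $\|\Phi^3\|_2\le\vartheta_0\|\Phi\|_2$, with $\vartheta_0<1$ depending only on $d$ and $\omega$.

Now let $f$ be any bounded triple, and put $u^n=T^{n+1}f-T^nf$. Then

$$\|u^n\|_2\le\|\Sigma T^nf\|_2\le3\vartheta_0^n\|f\|_\infty .$$

By (10), $T-(1-\omega)\mathrm{Id}$ is bounded from $L^2$ to $L^\infty$, uniformly in $\chi$. Since $u^{n+1}=Tu^n$,

$$\|u^{n+1}\|_\infty\le(1-\omega)\|u^n\|_\infty+C''\vartheta_0^n\|f\|_\infty .$$

So $T^nf$ converges geometrically in $L^\infty$. Its limit is annihilated by $\Sigma$, and hence lies in $\mathcal N$. $\square$

**Proof of Proposition 3.** Constants in $O(\cdot)$ may depend on $d$, $\omega$, the controller, the twists and $D$. They never depend on $t$ or $N$. Functions on $Q_N$ are regarded as step functions on $Q$.

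**Step 1. Margins.** Interchanging two variables preserves (3) and changes the sign of $\chi_j$. Counting the solutions of (3) therefore gives

$$(P_t)_m(y)\propto\big(1+O(\eta^2)\big)\sum_jz_j(t)\prod_i\big(2-|y^i-\eta D\varphi_j^i|\big).\tag{11}$$

In particular $b_m:=\log\big(a/(P_t)_m\big)=O(\eta)$ everywhere. The same count shows that label $j$ has probability $z_j(t)(1+O(\eta))$.

The points at which some coordinate satisfies $|y^i|\le\eta D\max_j|\varphi_j|$ have $a$-probability $O(\eta)$. At all other points, (11) gives

$$\frac{(P_t)_m(y)}{a(y)}=1+\eta D\sum_ig^i(t)\frac{\operatorname{sign}y^i}{2-|y^i|}+O(\eta^2).$$

Under $a$, the fractions in this sum are independent, centred and bounded by 1. Their being centred also shows that normalization contributes only $O(\eta^2)$. Hence

$$I\big((P_t)_m|a\big)+I\big(a|(P_t)_m\big)\le\eta^2D^2|g(t)|^2+O(\eta^3),$$

which proves (4).

Next, $a$ has mean zero and $b_m=1-(P_t)_m/a+O(\eta^2)$. The cube centred at $y$ has $\mu$-mass $a(y)(1+O(\eta))$. Using (3), we obtain

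$$\sum_mE_\mu[Yb_m(Y)]=-E_{P_t}(Y_1+Y_2+Y_3)+O(\eta^2)=-\eta Dg(t)+O(\eta^2).\tag{12}$$

**Step 2. Conditional expectations.** Let $E_m$ and $T$ refer to the twist $\chi=\sum_jz_j(t)\chi_j$, for which $S(\chi)=\beta W(t)$. Let $l\ne m$. Under $P_t$ and given $Y_m=y$, the probability of label $j$ and $Y_l=y'$ is

$$(1+O(\eta))\,\eta^d\,\frac{z_j(t)(1+\chi_j)\,\mathbf 1\{\eta D\varphi_j-y-y'\in Q\}}{\prod_i(2-|y^i|)} .$$

Sum over $j$ and compare with (10). The twists are Lipschitz, and the regions defined by the indicators differ by a set of volume $O(\eta)$. So every function $\psi$ on $Q_N$ satisfies

$$\big\|E_{P_t}[\psi(Y_l)\mid Y_m=\cdot\,]-E_m\psi(Y_l)\big\|_\infty=O(\eta)\|\psi\|_\infty .\tag{13}$$

**Step 3. A block of cycles.** Suppose that at the start of a cycle the current distribution is

$$p\propto P_t\exp(\Sigma f),\qquad\|f\|_\infty\le B\eta .\tag{14}$$

This holds initially, with $t=t^0$ and $f=0$. We follow $r$ cycles, keeping $t$ fixed. The constants $B$ and $r$ will be chosen independently of $N$, and $O_*(\cdot)$ denotes a bound whose constant may also depend on them.

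Up to normalization of $p$, step $m$ adds to $f_m$ the function

$$u_m=\omega\Big(b_m-f_m-\log E_{P_t}\Big[\exp\sum_{l\ne m}f_l(Y_l)\,\Big|\,Y_m\Big]\Big).$$

Each step at most triples $\|f\|_\infty$ and adds $O(\eta)$. So $f=O_*(\eta)$ throughout the block. By Taylor's formula and (13),

$$u_m=\omega(b_m-E_m\Sigma f)+O_*(\eta^2),\tag{15}$$

where $f$ is the triple just before the step. A full cycle therefore maps $f$ to $Tf+\tilde b+O_*(\eta^2)$, with $\tilde b=O(\eta)$ independent of $f$. After $r$ cycles the triple is

$$f^{(r)}=T^rf+\sum_{i=0}^{r-1}T^i\tilde b+O_*(\eta^2).$$

By proposition 6,

$$\operatorname{dist}_\infty(f^{(r)},\mathcal N)\le C_1\vartheta^rB\eta+C_2\eta+O_*(\eta^2),$$

where $C_2$ does not depend on $B$ or $r$. Fix $B=C_2+2$, and require $C_1\vartheta^rB\le1$.

A nearest element of $\mathcal N$ has slope $\Lambda=O_*(\eta)$. Evaluating it at the centres of the cubes changes it by only $O_*(\eta^2)$. Hence, for large $N$, we have on $Q_N$

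$$f^{(r)}_m(y)=\alpha_m+\Lambda\cdot y+\hat f_m(y),\qquad\|\hat f\|_\infty\le B\eta .\tag{16}$$

By (3), the linear terms sum to $\eta D\,\Lambda\cdot\varphi_j$. The distribution at the end of the block thus has exactly the form (14), with $\hat f$ in place of $f$ and

$$\hat t=t+\eta D\Lambda$$

in place of $t$. All estimates are uniform in $t$, so the argument applies to every subsequent block.

**Step 4. The displacement.** With expectations under $\lambda^\chi$, define the bounded linear map

$$\mathcal L(u)=\frac1\omega\sum_mE[Y_mu_m(Y_m)]+\sum_{l<m}E[Y_mu_l(Y_l)].$$

Consider one cycle, and let $\Phi$ be the value of $\Sigma f$ at its start. In (15) we have $\Sigma f=\Phi+\sum_{l<m}u_l(Y_l)$. Multiply (15) by $Y_m/\omega$, take expectations, and sum over $m$. The terms containing $\Phi$ cancel, because $Y_1+Y_2+Y_3=0$ under $\lambda^\chi$. By (12),

$$\mathcal L(u)=-\eta Dg(t)+O_*(\eta^2).$$

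Summing over the block gives

$$\mathcal L(f^{(r)}-f)=-r\eta Dg(t)+O_*(\eta^2).$$

On the other hand, (2), (14) and (16) give

$$\mathcal L(f^{(r)}-f)=\beta(\mathrm{Id}+W(t))\Lambda+O(\eta)+O_*(\eta^2).$$

The constant in $O(\eta)$ does not depend on $r$, since $B$ has been fixed. Comparing the two expressions, we find

$$\hat t=t+rh\big(V(t)+O(1/r)+O_*(\eta)\big).$$

**Step 5. Conclusion.** Assign the successive values of $t$ to the times $0,rh,2rh,\dots$, and interpolate linearly. Since $V$ is bounded and Lipschitz, this curve satisfies $|t'-V(t)|=O(1/r)+O_*(\eta)$ almost everywhere.

Within each block, the density of the iterate with respect to $P_t$ is $1+O_*(\eta)$. Its margins are therefore $a(1+O_*(\eta))$. Likewise, the mean of $\varphi_j$ after $n$ cycles is $g(t(nh))+O_*(\eta)$. Choose first $r$ and then $N$ sufficiently large. The curve is then a $\delta$-trajectory, and (3) gives (5). $\square$

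## References

[1] Asci C., Piccioni M. A note on the IPF algorithm when the marginal problem is unsolvable. *Kybernetika*, 39(6):731–737, 2003.

[2] Baillon J.-B., Combettes P.L., Cominetti R. There is no variational characterization of the cycles in the method of periodic projections. *J. Funct. Anal.*, 262:400–408, 2012.

[3] Byrne C.L. Block-iterative methods for image reconstruction from projections. *IEEE Trans. Image Process.*, 5:792–794, 1996.

[4] Carlier G. On the linear convergence of the multimarginal Sinkhorn algorithm. *SIAM J. Optim.*, 32:786–794, 2022.

[5] Censor Y., Eggermont P.P.B., Gordon D. Strong underrelaxation in Kaczmarz's method for inconsistent systems. *Numer. Math.*, 41:83–92, 1983.

[6] Csiszár I. I-divergence geometry of probability distributions and minimization problems. *Ann. Probab.*, 3:146–158, 1975.

[7] Csiszár I., Tusnády G. Information geometry and alternating minimization procedures. *Statistics & Decisions*, Suppl. 1:205–237, 1984.

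[8] Deligiannidis G., De Bortoli V., Doucet A. Quantitative uniform stability of the iterative proportional fitting procedure. *Ann. Appl. Probab.*, 34:501–516, 2024.

[9] Du C., Kurowicka D., Cooke R.M. Techniques for generic probabilistic inversion. *Comput. Statist. Data Anal.*, 50:1164–1187, 2006.

[10] Gietl C., Reffel F.P. Accumulation points of the iterative proportional fitting procedure. *Metrika*, 76:783–798, 2013.

[11] Gubin L.G., Polyak B.T., Raik E.V. The method of projections for finding the common point of convex sets. *USSR Comput. Math. Math. Phys.*, 7(6):1–24, 1967.

[12] Matúš F. On iterated averages of I-projections. Manuscript, 2007.

[13] O'Donnell R. *Analysis of Boolean Functions*. Cambridge University Press, 2014.

[14] Pukelsheim F. Biproportional scaling of matrices and the iterative proportional fitting procedure. *Ann. Oper. Res.*, 215:269–283, 2014.

[15] Sun R., Ye Y. Worst-case complexity of cyclic coordinate descent: $O(n^2)$ gap with randomized version. *Math. Program.*, 185:487–520, 2021.

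[16] Vomlel J. Integrating inconsistent data in a probabilistic model. *J. Appl. Non-Classical Logics*, 14:367–386, 2004.
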